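# Nearly Optimal Hardness of Approximation for Joint Linear Probabilistic Constraints with Normal Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint linear probabilistic constraint with $m$ nondegenerate normal rows has a critical level $p^*$, above which its feasible set is compact and below which it is unbounded. Second order cone programming determines $1-p^*$ up to a factor $m$. We prove that, for every fixed $\delta\in(0,1)$, it is NP-hard to distinguish $p^*>1-m^{-1+\delta}$ from $p^*<\exp(-m^{\delta/2})$. This holds even for independent coefficients whose means and standard deviations are polynomially bounded integers. Consequently, unless P = NP, no polynomial time algorithm lowers the worst case loss in risk of Bonferroni's approximation from $m$ to $m^{1-\delta}$. Under the Exponential Time Hypothesis, Bonferroni's safety factor is worst case optimal up to a factor $O(\sqrt{\log\log m})$. The same reduction shows that the halfspace depth in a finite sample from $\mathbb R^n$, and the least number of violated inequalities of a linear system in $n$ unknowns, are NP-hard to approximate within $n^{1-\delta}$.

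**Key words.** probabilistic constraints, chance constraints, Bonferroni approximation, existence of solutions, hardness of approximation

**Mathematics Subject Classification (2020):** 90C15, 90C60, 68Q17

## 1 Introduction

Let $\Xi$ be a random matrix of order $(m,n)$ with rows $\xi_i\sim\mathcal N(\mu_i,\Sigma_i)$, where the $\Sigma_i$ are positive definite. If a decision $x$ has to satisfy $\Xi x\le a$ with probability at least $p$, it must belong to

$$M_p^a=\{x\in\mathbb R^n \mid P(\Xi x\le a)\ge p\}\qquad(a\in\mathbb R^m,\ p\in(0,1)).\tag{1}$$

For $m=1$ this set is well understood. By Van de Panne and Popp [14] and Kataoka [10], it is described by a second order cone inequality when $p\ge 0.5$. Henrion [7] identified the levels at which it is convex, nonempty or compact. In particular, it passes from unbounded to compact at the level $\Phi(\|\mu_1\|_{\Sigma_1^{-1}})$. Here $\Phi$ is the standard normal distribution function and $\|x\|_C=\sqrt{\langle x,Cx\rangle}$.

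For joint constraints, Henrion deduced that (1) is compact as soon as

$$p>\min_{i}\Phi\big(\|\mu_i\|_{\Sigma_i^{-1}}\big),\tag{2}$$

and obtained from this an existence theorem for solutions. The level in (2) is easy to calculate, but it ignores the interaction of the rows. Can the true critical level be calculated, or at least approximated, with reasonable effort?

The same question arises for feasible points. The usual way to find a point of $M^a_{1-\varepsilon}$ is Bonferroni's approximation, which allows each row the risk $\varepsilon/m$. Its conservatism has prompted many other convex approximations, see for instance [4], [13]. Exact convexity of (1) holds for special covariance structures [15], and for independent rows above a level depending on the data [8]. On the negative side, NP-hardness of exact solution is known for discrete distributions [11], and for the optimal allocation of risks to rows when only moments are given [19]. These results leave open whether a tractable method can do substantially better than Bonferroni's in the normal case.

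We answer both questions in the negative, unless P = NP. The critical risk $1-p^*$ can be located up to a factor $m$ by convex programming, and a factor $m^{1-\delta}$ is NP-hard to achieve (Proposition 2.1 and Theorem 2.1). Likewise, no polynomial time method improves the exponent in Bonferroni's loss (Theorem 2.2). In the hard instances all entries of $\Xi$ are independent, so the probability in (1) is easy to evaluate. These are worst case results. The covariance matrices we use have polynomially large condition numbers, and we make no claim for bounded ones.

The proofs rest on a gap theorem for sparse solutions of linear inequalities (Proposition 2.2). For the related problem of violating as few real linear inequalities as possible, a factor $n+1$ is attainable [1]. The best lower bound known to us is $2^{\log^{1-\delta}n}$, valid if NP has no quasi-polynomial algorithms [1], [2]. Theorem 2.3 raises it to $n^{1-\delta}$, assuming only P ≠ NP.

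Several ingredients are borrowed. The local distributions are those of Sherali and Adams [17]. Lemma 2.1 is a form of the list recovery bound for folded Reed–Solomon codes [5], [6]. The use of dispersers to create large gaps in minimization problems goes back to Umans [18], and amplification by composing an instance with itself appears in [2]. Reductions avoiding the PCP theorem were given for other sparse vector problems in [3]. We also recall an announcement by OpenAI in 2026 of a small polynomial factor, based on Reed–Solomon codes, for the closest vector and nearest codeword problems, whose unknowns are integers or bits. The step we believe to be new is Lemma 2.2, which decodes a Boolean solution from local distributions concentrated on few values. No form of the PCP theorem is needed.

## 2 Results

We write $\Psi=1-\Phi$ and $\mathbf 1=(1,\dots,1)$, and we use the standard estimates

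$$\frac{s}{1+s^2}\,\frac{e^{-s^2/2}}{\sqrt{2\pi}}\le\Psi(s)\le e^{-s^2/2}\qquad(s\ge0).\tag{3}$$

All reductions start from a Boolean system

$$\sum_{i\in C_j}u_i=1\quad(j=1,\dots,\nu),\qquad u\in\{0,1\}^\nu,\tag{4}$$

with given sets $C_j\subseteq\{1,\dots,\nu\}$. Solvability of (4) is NP-complete, by a reduction of linear size from 3-SAT [16]. By [9], the Exponential Time Hypothesis (ETH) therefore excludes algorithms for (4) with running time $2^{o(\nu)}$. Adding unused unknowns and repeating equations, we may assume that $\nu\ge2$ is a power of two and exceeds any given constant.

### 2.1 The critical level

Define

$$p^*=p^*(\Xi):=\sup_{x\ne0}P(\Xi x\le0),\qquad b(x):=\min_i\frac{-\langle\mu_i,x\rangle}{\|x\|_{\Sigma_i}},\qquad \bar\beta:=\max\Big\{0,\ \max_{x\ne0}b(x)\Big\}.$$

**Proposition 2.1** *Let the rows of $\Xi$ be nondegenerate normal vectors, with arbitrary dependence.*

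*(i) For every $a$, the set $M_p^a$ is compact if $p>p^*$ and unbounded if $p<p^*$. If all components of $a$ are negative, then $P(\Xi x\le a)\le p^*$ for all $x$, so $M_p^a$ is empty for $p>p^*$.*

*(ii) One has $\Psi(\bar\beta)\le 1-p^*\le m\,\Psi(\bar\beta)$.*

**Proof.** For $x\ne0$ the events $\langle\xi_i,x\rangle=a_i$ have probability zero. By dominated convergence, $P(\Xi x\le a)$ is continuous in $(x,a)$ wherever $x\neq0$.

Let $x_l\in M_p^a$ with $\|x_l\|\to\infty$. Dividing the system by $\|x_l\|$ and passing to a cluster point of $x_l/\|x_l\|$, we get $p\le p^*$. Since $M_p^a$ is closed by Fatou's lemma, it is compact for $p>p^*$. If $p<p^*$, choose $x\neq0$ with $P(\Xi x\le0)>p$. Then $sx\in M_p^a$ for all large $s$. The last assertion of (i) follows from monotonicity in $a$ if $x\ne0$, and is trivial if $x=0$.

For $x\ne0$, the largest of the probabilities $P(\langle\xi_i,x\rangle>0)$ equals $\Psi(b(x))$. Hence

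$$\Psi(b(x))\le1-P(\Xi x\le0)\le m\Psi(b(x)).$$

This gives (ii) if $\max b\ge0$. Otherwise $m\ge2$, $\Psi(\bar\beta)=0.5$ and $p^*\le0.5$, so (ii) holds again. ■

A number $\beta\ge0$ is smaller than $\bar\beta$ exactly if the second order cone system

$$\beta\|x\|_{\Sigma_i}+\langle\mu_i,x\rangle\le-1\qquad(i=1,\dots,m)$$

is solvable. Thus $\bar\beta$ can be approximated by bisection. By the Cauchy–Schwarz inequality, $\Phi(\bar\beta)$ does not exceed the level in (2). Our aim is to show that the elementary estimate (ii) is nearly all that can be computed.

### 2.2 Sparse solutions of linear inequalities

Throughout this section, a system (4), an integer $r\ge1$ and a prime $q\ge8r\nu^4$ are given. Put

$$R:=\Big(\frac q{2r\nu}\Big)^r,\qquad D:=q^{55r}.$$

For $u\in\{0,1\}^\nu$ let $f_u(X)=\sum_{i=1}^\nu u_iX^{i-1}$. Fix a generator $\gamma$ of the multiplicative group of $\mathbb F_q$ and define

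$$g_t(u):=\big(f_u(t),f_u(\gamma t),\dots,f_u(\gamma^{r-1}t)\big)\in\mathbb F_q^r\qquad(t\in\mathbb F_q).$$

The next lemma is proved by the method of [5], [6].

**Lemma 2.1** *Let $S\subseteq\mathbb F_q^r$ with $|S|<R$. Let $T$ be the set of all $u\in\{0,1\}^\nu$ such that $g_t(u)\in S$ for at least $q/2$ values of $t$. Then $|T|<q^r$.*

**Proof.** Put $d=\lceil q/(2r\nu)\rceil\le q$. As $|S|<d^r$, some nonzero polynomial $F\in\mathbb F_q[Y_1,\dots,Y_r]$ of degree at most $d-1$ in each variable vanishes on $S$. For $u\in T$, the polynomial

$$F\big(f_u(X),f_u(\gamma X),\dots,f_u(\gamma^{r-1}X)\big)$$

has at least $q/2$ zeros and degree at most $r(d-1)(\nu-1)<q/2$. So it is the zero polynomial.

Choose $\zeta$ in the algebraic closure of $\mathbb F_q$ with $\zeta^{q-1}=\gamma$. Then $\zeta^{q^j}=\gamma^j\zeta$, whence

$$f_u(\gamma^j\zeta)=f_u(\zeta)^{q^j}\qquad(j\ge0).\tag{5}$$

Consequently, for $u\in T$, the element $f_u(\zeta)$ is a root of $F(Y,Y^q,\dots,Y^{q^{r-1}})$. This polynomial has degree less than $q^r$. It is nonzero, because $d\le q$ ensures that distinct monomials of $F$ become distinct powers of $Y$. Finally, by (5), $f_u(\zeta)$ determines the values of $f_u$ at $q-1\ge\nu$ distinct points, and therefore determines $u$. ■

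**Lemma 2.2** *In time polynomial in $D$ one can construct a matrix $B$ with at most $D$ rows and columns, and linear forms $c_1,\dots,c_L$ with $2\le L\le q^{r+2}/2$, all with coefficients in $\{0,\pm1\}$, such that the following holds.*

*(i) If (4) is solvable, there is a 0–1 vector $y$ with $y_1=1$ and $By\ge0$, for which at most $q^2$ of the numbers $c_j(y)$ equal one and all others vanish.*

*(ii) If (4) is unsolvable, every real vector $y$ with $y_1=1$ and $By\ge-D^{-1}\mathbf 1$ satisfies $c_j(y)\ge2q^{-r-1}$ for at least $R$ indices $j$.*

**Proof.** *Construction.* Choose a prime $Q$ with $q^{4r+1}<Q<2q^{4r+1}$. Let $\mathcal H$ be the family of the following maps on $\{0,1\}^\nu$:

- the left-hand sides $e_j(u)=\sum_{i\in C_j}u_i\in\mathbb F_q$ of (4), for $j=1,\dots,\nu$;
- the maps $g_t$, for $t\in\mathbb F_q$;
- the *fingerprints* $\phi_t(u)=f_u(t)\in\mathbb F_Q$, for $t\in\mathbb F_Q$.

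Each $h\in\mathcal H$ has the form $h(u)=\sum_i u_ih_i$, with $h_i$ in an abelian group $G_h$ of order at most $Q$. Two distinct vectors agree under fewer than $\nu$ fingerprints, and $\nu q^{4r}<Q$. Therefore,

$$\text{on every set of at most }q^{2r}\text{ vectors, some fingerprint is injective.}\tag{6}$$

Repeated halving of $I_0=\{1,\dots,\nu\}$ produces $2\nu-1$ dyadic intervals $I$. The halves of $I$ are denoted by $I'$ and $I''$. We introduce *registers* $U_1,\dots,U_\nu$ with values in $\{0,1\}$, and $V_{h,I}$ with values in $G_h$, for all $h\in\mathcal H$ and all dyadic $I$. A *state* is an arbitrary assignment of values to all registers. The following equations, which a state may or may not satisfy, are called *rules*:

$$V_{h,\{i\}}=U_ih_i,\qquad V_{h,I}=V_{h,I'}+V_{h,I''},\qquad V_{e_j,I_0}=1.\tag{7}$$

An *atom* is a set of states obtained by prescribing the values of at most five registers. It is *forbidden* if it prescribes exactly the registers of some rule, with values violating that rule. There are at most $4\nu Q$ registers, and $4\nu Q^2\le q^{8r+3}/4$. So the number of atoms is at most $(1+4\nu Q^2)^5\le D/2$.

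Consider the real vector space spanned by the indicator functions of the atoms. The atoms which prescribe only nonzero values give a basis of it. We list first the constant function, for which nothing is prescribed. For a register $W$ one has $1_{\{W=0\}}=1-\sum_{s\ne0}1_{\{W=s\}}$. Hence every atom has coefficients $0,\pm1$ in this basis.

We identify a vector $y$ with the linear functional $\Lambda$ whose values on the basis are the components of $y$. Thus $y_1=\Lambda(1)$. We write $\Lambda(E)$ for $\Lambda(1_E)$. The system $By\ge0$ consists of

$$\Lambda(E)\ge0\ \text{ for all atoms }E,\qquad-\Lambda(E)\ge0\ \text{ for all forbidden atoms }E.$$

The forms $c_j$ are

$$\Lambda(V_{g_t,I}=s)\qquad(t\in\mathbb F_q,\ I\text{ dyadic},\ s\in\mathbb F_q^r).\tag{8}$$

Their number is $L=(2\nu-1)q^{r+1}\le q^{r+2}/2$.

*Proof of (i).* For a solution $u$ of (4), the state $U_i=u_i$, $V_{h,I}=\sum_{i\in I}u_ih_i$ obeys all rules. Let $\Lambda$ be evaluation at this state. Then $y$ is a 0–1 vector with $y_1=1$ and $By\ge0$. Exactly $(2\nu-1)q\le q^2$ of the forms (8) equal one, and the others vanish.

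*Proof of (ii).* Let $y_1=1$ and $By\ge-D^{-1}\mathbf 1$. Suppose that fewer than $R$ of the forms (8) reach the value $2q^{-r-1}$. We shall find a solution of (4). Let $S$ be the set of all $s$ occurring in these forms. Then $|S|<R$, and the set $T$ of Lemma 2.1 satisfies $|T|<q^r$.

Put $\rho=Q^5/D\le q^{-r-1}$ and

$$\Pi:=(\Lambda+\rho\Lambda_0)/(1+\rho),$$

where $\Lambda_0$ is the uniform distribution on all states. Every atom has $\Lambda_0(E)\ge Q^{-5}$, hence $\Pi(E)\ge0$. Thus, on the events determined by any fixed five registers, $\Pi$ is a probability measure. Each estimate below takes place within such a set of registers.

Put $\eta=3/q$. The violation of a rule is a disjoint union of at most $Q^3$ forbidden atoms. So

$$\Pi(\text{a given rule is violated})\le Q^3/D+\rho\le\eta.\tag{9}$$

Moreover, by the definition of $S$,

$$\Pi(V_{g_t,I}\notin S)\le q^r\,(2q^{-r-1}+\rho)\le\eta\qquad\text{for all }t,I.\tag{10}$$

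We claim that for every dyadic $I$ there is a function $w_I$ of a *single* register, taking at most $q^r$ values, all of them 0–1 vectors supported in $I$, such that

$$\Pi\big(V_{h,I}\ne h(w_I)\big)\le(2|I|^3-1)\,\eta\qquad\text{for all }h\in\mathcal H.\tag{11}$$

For $I=\{i\}$, let $w_I$ be $U_i$ times the $i$-th unit vector. Then (11) follows from (9).

Now assume the claim for $I'$ and $I''$, and put $w=w_{I'}+w_{I''}$. This is a function of at most two registers with at most $q^{2r}$ values. Since the supports are disjoint, these values are 0–1 vectors and $h(w)=h(w_{I'})+h(w_{I''})$. Consider these two registers together with $V_{h,I},V_{h,I'},V_{h,I''}$. By (9) and the induction hypothesis,

$$\Pi\big(V_{h,I}\ne h(w)\big)\le\lambda:=2(2|I'|^3-1)\eta+\eta\qquad\text{for all }h\in\mathcal H.\tag{12}$$

Combining (12) with (10), we obtain $\Pi(g_t(w)\notin S)\le\lambda+\eta$ for every $t$. All these events are determined by the registers of $w$. If $w\notin T$, more than $q/2$ of them occur. Markov's inequality yields

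$$\Pi(w\notin T)\le2(\lambda+\eta).\tag{13}$$

By (6), some fingerprint $\phi$ is injective on the range of $w$. We define $w_I$ as a function of the register $V_{\phi,I}$. If some $u\in T$ in the range of $w$ satisfies $\phi(u)=V_{\phi,I}$, then $w_I$ is this unique $u$. Otherwise $w_I=0$. So $w_I$ takes at most $|T|+1\le q^r$ values.

Let $h\in\mathcal H$. The three conditions

$$w\in T,\qquad V_{\phi,I}=\phi(w),\qquad V_{h,I}=h(w)$$

involve at most four registers. Together they imply $w_I=w$ and $V_{h,I}=h(w_I)$. From (12) and (13),

$$\Pi\big(V_{h,I}\ne h(w_I)\big)\le4\lambda+2\eta=(16|I'|^3-2)\eta\le(2|I|^3-1)\eta.$$

This proves the claim.

Apply (11) to $I_0$ and $h=e_j$, and apply (9) to the last rule in (7). This gives $\Pi(e_j(w_{I_0})\ne1)\le2\nu^3\eta$ for each $j$. These $\nu$ events are determined by one and the same register. Their union has probability at most $6\nu^4/q<1$. Hence some value of $w_{I_0}$ satisfies all equations of (4) modulo $q$. As $q>\nu$, it solves (4). ■

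The gap between $q^2$ and $R$ is small compared with the size $D$. However, for large $r$ and $q$ it is nearly as large as the number $L$ of forms. Composing the system with itself makes $D$ negligible.

**Proposition 2.2** *For an integer $k\ge1$ put*

$$N:=q^{55r+(r+2)k},\qquad K_0:=q^{2k},\qquad K_1:=R^k.$$

*In time polynomial in $N$ one can construct a matrix $A\in\{0,\pm1\}^{N\times N}$ and a set $J\subseteq\{2,\dots,N\}$ such that the following holds.*

*(i) If (4) is solvable, some $y\in\{0,1\}^N$ satisfies $y_1=1$ and $Ay\ge0$, and has $y_j=1$ for at most $K_0$ indices $j\in J$.*

*(ii) If (4) is unsolvable, every $y\in\mathbb R^N$ with $y_1=1$ and $Ay\ge-N^{-1}\mathbf 1$ has $y_j\ge1/N$ for at least $K_1$ indices $j\in J$.*

**Proof.** Consider words $\omega$ over the alphabet $\{1,\dots,L\}$. To each word of length $|\omega|<k$ we attach a copy $y^\omega$ of the vector of unknowns of Lemma 2.2. To each word of length $k$ we attach one unknown $y_1^\omega$, and these unknowns form the set $J$. The first unknown is $y_1^\emptyset$. The inequalities are

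$$By^\omega\ge0,\qquad y_1^{\omega j}-c_j(y^\omega)\ge0\qquad(|\omega|<k,\ j=1,\dots,L).$$

There are at most $(D+2)L^k\le Dq^{(r+2)k}=N$ inequalities, and the same bound holds for the unknowns. Adding zero rows and columns, we obtain $A$.

For (i), let $\bar y$ be the vector of Lemma 2.2 (i). Call a word active if $c_j(\bar y)=1$ for all its letters $j$. For active words put $y^\omega=\bar y$ if $|\omega|<k$, and $y_1^\omega=1$ if $|\omega|=k$. Put all other unknowns equal to zero. All inequalities hold, and there are at most $q^{2k}$ active words of length $k$.

For (ii), call $\omega$ heavy if $y_1^\omega\ge q^{-(r+1)|\omega|}$. The empty word is heavy. Let $\omega$ be heavy and of length $l<k$. The vector $y^\omega/y_1^\omega$ meets the assumptions of Lemma 2.2 (ii), because $q^{(r+1)l}/N\le1/D$. So, for at least $R$ letters $j$,

$$y_1^{\omega j}\ge c_j(y^\omega)-\frac1N\ge2q^{-(r+1)(l+1)}-\frac1N\ge q^{-(r+1)(l+1)}.$$

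By induction there are at least $R^k$ heavy words of length $k$. Their unknowns are at least $1/N$. ■

**Remark 2.1** Let $\delta\in(0,1)$ be fixed. Choose $k=r$ with $58/(r+57)\le\delta/8$, and a prime $q$ between $(2r\nu)^r$ and $2(2r\nu)^r$. Then $q\ge8r\nu^4$, and $N=q^{r^2+57r}$ is polynomial in $\nu$. Moreover, $K_0=q^{2r}$ and $K_1\ge q^{r^2-r}$, so that

$$K_0\le N^{\delta/8},\qquad K_1\ge N^{1-\delta/8}.\tag{14}$$

### 2.3 Hardness of the critical level

Let $A$, $J$, $N$ be as in Proposition 2.2, and denote the rows of $A$ by $A_j$. For an integer $1\le\beta\le N$, consider the following $4N$ linear forms on $\mathbb R^N$, where $j=1,\dots,N$:

$$-\langle A_j,x\rangle-\frac{x_1}{2N},\qquad \frac{x_j}2-x_1,\qquad-\frac{x_j}2-x_1,\tag{15}$$

$$-\beta x_j-\frac{x_1}{N^2}\quad(j\in J),\qquad\qquad-x_1\quad(j\notin J).\tag{16}$$

Let $\Xi$ be a matrix of order $(4N,N)$ with independent normal entries, such that the components of $\Xi x$ have these forms as their means. In the row (16) belonging to $j\in J$, the $j$-th entry has standard deviation one. All other entries have standard deviation $N^{-4}$. The purpose of row (16) is to incur a risk of about $\Psi(\beta)$ whenever $x_j$ is positive and not negligible.

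For $\kappa\ge1$, let $\Xi^{(\kappa)}$ arise from $\Xi$ by dividing all standard deviations by $\kappa$.

**Lemma 2.3** *(i) If (4) is solvable, some $x$ with $x_1=1$ satisfies*

$$P(\Xi x\le0)\ge1-K_0\Psi(\beta)-4N\Psi(N).$$

*(ii) If (4) is unsolvable, then for all $\kappa\ge1$,*

$$p^*(\Xi^{(\kappa)})\le\max\big\{\Psi(N),\ \exp\big(-K_1\Psi(\kappa(\beta+1))\big)\big\}.$$

**Proof.** For (i), let $x$ be the 0–1 vector of Proposition 2.2 (i). At most $K_0$ rows (16) have $j\in J$ and $x_j=1$. The corresponding components of $\Xi x$ have mean $-(\beta+N^{-2})$ and standard deviation at most $1+N^{-7}$. Since $\beta\le N$, each of them is positive with probability at most $\Psi(\beta)$. Every other component has mean at most $-N^{-2}$ and standard deviation at most $N^{-3}$. So it is positive with probability at most $\Psi(N)$. Summation gives (i).

For (ii), let $x\ne0$ be scaled so that $\max_j|x_j|=1$. The components belonging to (15) then have standard deviation at most $N^{-3}$. We distinguish three cases.

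If $x_1\le1/4$, one of the forms $\pm x_j/2-x_1$ is at least $1/4$. If $x_1>1/4$ and $\langle A_j,x\rangle<-x_1/N$ for some $j$, the first form in (15) exceeds $1/(8N)$. In both cases one of these components has mean at least $N^{-2}$, whence $P(\Xi^{(\kappa)}x\le0)\le\Psi(N)$.

In the remaining case, Proposition 2.2 (ii) applies to $x/x_1$. So $x_j\ge x_1/N>0$ for at least $K_1$ indices $j\in J$. For each of them, the component belonging to (16) has its mean in $[-(\beta+1)x_j,0)$ and standard deviation at least $x_j/\kappa$. It is therefore positive with probability at least $\Psi(\kappa(\beta+1))$. The rows are independent and $1-s\le e^{-s}$, which proves (ii). ■

**Theorem 2.1** *Fix $\delta\in(0,1)$. Consider matrices $\Xi$ of order $(m,n)$, $m=4n$, with independent nondegenerate normal entries, whose means and standard deviations are integers of absolute value at most $m^5$. It is NP-hard to distinguish between*

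$$p^*>1-m^{-1+\delta}\qquad\text{and}\qquad p^*<\exp(-m^{\delta/2}).$$

**Proof.** Choose the parameters as in Remark 2.1, and compute an integer

$$\beta=\sqrt{2(1-3\delta/4)\log N}+O(1).$$

By (3), both $\Psi(\beta)$ and $\Psi(\beta+1)$ equal $N^{-1+3\delta/4+o(1)}$ as $\nu\to\infty$. Apply Lemma 2.3 with $\kappa=1$ and use (14). If (4) is solvable, then

$$1-p^*\le N^{-1+7\delta/8+o(1)}.$$

If (4) is unsolvable, then

$$p^*\le\exp\big(-N^{5\delta/8-o(1)}\big).$$

Since $m=4N$, the asserted inequalities hold for large $\nu$. Multiplying $\Xi$ by $2N^4$ leaves $p^*$ unchanged and makes all data integers of absolute value at most $m^5$. The construction takes time polynomial in $\nu$. ■

**Corollary 2.1** *Fix $\delta,p\in(0,1)$ and consider the matrices of Theorem 2.1. It is NP-hard to approximate $1-p^*$ within a factor $m^{1-\delta}$. Moreover, each of the following properties is NP-hard to recognize:*

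- *$M_p^{\mathbf 1}$ is unbounded;*
- *$M_p^{-\mathbf 1}$ is nonempty;*
- *the problem $\max\{x_1\mid x\in M_p^{\mathbf 1}\}$ has no solution.*

**Proof.** Apply Theorem 2.1 with $\delta/2$. For large $m$, the values of $1-p^*$ in the two cases differ by a factor exceeding $m^{1-\delta}$, and $p$ separates the two cases. Proposition 2.1 (i) settles the first two properties. If (4) is solvable, $M_p^{\mathbf 1}$ contains all positive multiples of the vector from Lemma 2.3 (i), so $x_1$ is unbounded above. Otherwise $M_p^{\mathbf 1}$ is compact and contains the origin, so the maximum is attained. ■

In particular, suppose that P ≠ NP and that (2) is replaced by any sufficient level for compactness which is computable in polynomial time. Then there are instances in which this level exceeds $1-m^{-1+\delta}$, although compactness already holds at the level $\exp(-m^{\delta/2})$.

### 2.4 Application to Bonferroni's approximation and to sampled constraints

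Fix $\varepsilon\in(0,0.5)$. Bonferroni's approximation of $M_{1-\varepsilon}^a$ is the convex set

$$\widehat M=\{x\in\mathbb R^n\mid\Phi^{-1}(1-\varepsilon/m)\,\|x\|_{\Sigma_i}+\langle\mu_i,x\rangle\le a_i\quad(i=1,\dots,m)\}.$$

Its loss can be measured in two ways. In terms of risk it is at most a factor $m$, because

$$M_{1-\varepsilon/m}^a\subseteq\widehat M\subseteq M_{1-\varepsilon}^a.$$

In terms of noise, $\widehat M$ contains every point which is feasible at level $1-\varepsilon$ after all standard deviations have been multiplied by the safety factor

$$\Phi^{-1}(1-\varepsilon/m)\big/\Phi^{-1}(1-\varepsilon)=O(\sqrt{\log m}).$$

Both guarantees are nearly optimal among all polynomial time methods, whether or not these are based on convex approximation.

**Theorem 2.2** *Fix $\varepsilon\in(0,0.5)$. Consider instances of (1) with $m\ge3$, independent nondegenerate normal entries, and rational means, standard deviations and right-hand sides.*

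*(i) Let $\delta\in(0,1)$. Unless P = NP, no polynomial time algorithm finds a point of $M_{1-\varepsilon}^a$ in every instance in which $M^a_{1-\varepsilon/m^{1-\delta}}$ is nonempty.*

*(ii) There is an absolute constant $c>0$ with the following property. Under ETH, no polynomial time algorithm finds a point of $M_{1-\varepsilon}^a$ in every instance in which this set remains nonempty after all standard deviations are multiplied by*

$$1+c\sqrt{\log m/\log\log m}.\tag{17}$$

**Proof.** We take $a=-\mathbf 1$. For a rational $x\neq0$, the probability in (1) is a product of $m$ values of $\Phi$, and for $x=0$ it vanishes. So it can be evaluated within $0.1$ in polynomial time. It thus suffices to construct instances which meet the stated assumption if (4) is solvable, and have $p^*<0.1$ otherwise. Indeed, we then run the algorithm for its allotted time and evaluate its output. In the first case the probability exceeds $0.5$. In the second case every point has probability below $0.1$, by Proposition 2.1 (i).

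For (i), use Theorem 2.1 with $\delta/2$. For large $m$, the solvable case has $p^*>1-\varepsilon/m^{1-\delta}$. So the required set is nonempty by Proposition 2.1 (i). The unsolvable case has $p^*<0.1$.

For (ii), apply Proposition 2.2 with $k=1$, $r=\lceil\sqrt\nu\rceil$ and a prime $q$ between $8r\nu^4$ and $16r\nu^4$. As $q\ge(2r\nu)^2$, we have

$$N=q^{56r+2},\qquad K_0=q^2,\qquad K_1\ge q^{r/2}.$$

Choose an integer $\beta$ with $\sqrt{6\log q}\le\beta\le\sqrt{6\log q}+2$, and put $\kappa=\lfloor\sqrt r/4\rfloor$. The instance given to the algorithm is $\Xi^{(\kappa)}$.

Since $q\le16r^9$ and $r\le\log m$, we have $\log m=O(r\log r)=O(r\log\log m)$. Hence, for a suitable absolute constant $c$ and all large $\nu$, the number $\kappa$ is at least the factor (17).

Let (4) be solvable. By (3), $K_0\Psi(\beta)\le1/q$. So Lemma 2.3 (i) gives $p^*(\Xi)>1-\varepsilon$ for large $\nu$, and some $x$ is feasible for $\Xi$ at level $1-\varepsilon$. Each row holds at $x$ with probability above $0.5$, so this probability increases when the standard deviations are reduced. Therefore $x$ remains feasible when the standard deviations of $\Xi^{(\kappa)}$ are multiplied by any factor between $1$ and $\kappa$, and in particular by (17).

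Let (4) be unsolvable. For large $\nu$ we have $(\beta+1)^2\le8\log q$, so that $\kappa^2(\beta+1)^2/2\le(r/4)\log q$. By (3),

$$K_1\Psi(\kappa(\beta+1))\ge q^{r/4-o(r)}\to\infty.$$

Lemma 2.3 (ii) gives $p^*(\Xi^{(\kappa)})<0.1$.

A polynomial time algorithm would therefore decide (4) in time $N^{O(1)}=2^{O(\sqrt\nu\log\nu)}$, contradicting ETH. ■

Finally, we return to a single constraint. For $\xi\sim\mathcal N(\mu,\Sigma)$, the critical risk $1-\Phi(\|\mu\|_{\Sigma^{-1}})$ found in [7] equals

$$\min_{x\ne0}P(\langle\xi,x\rangle\ge0),\tag{18}$$

the halfspace depth of the origin (see [12]). When the normal distribution is replaced by the empirical distribution of an arbitrary list of data, this quantity becomes as hard to approximate as the critical risk of a joint constraint.

**Theorem 2.3** *For fixed $\delta\in(0,1)$, the following quantities are NP-hard to approximate within a factor $n^{1-\delta}$:*

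*(i) the depth (18), for $\xi$ uniformly distributed on a given list of vectors in $\mathbb Z^n$;*

*(ii) the minimum over $x\in\mathbb R^n$ of the number of violated members of a given list of linear inequalities with integer coefficients.*

*In both lists, repetitions are allowed.*

**Proof.** Choose the parameters as in Remark 2.1. List each of the forms (15) $N$ times, and each of the forms $x_j-x_1/(2N)$, $j\in J$, once. Multiply all of them by $2N$ to make the coefficients integers.

If (4) is solvable, all but at most $N^{\delta/8}$ members of the list are negative at the vector of Proposition 2.2 (i), which has $x_1=1$. If (4) is unsolvable, let $x\ne0$. By the three cases in the proof of Lemma 2.3 (ii), either one of the forms (15) is positive at $x$, or $x_j\ge x_1/N>0$ for at least $K_1$ indices $j\in J$. In either event at least $N^{1-\delta/8}$ members of the list are positive.

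The ratio of the two counts is at least $N^{1-\delta/4}$. Taking the coefficient vectors of the forms proves (i). Requiring the forms to be nonpositive and fixing $x_1=1$ proves (ii). ■
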